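# A Short Proof for Near-Optimal Power-Down Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

An idle device with $k$ sleep states must decide when to enter which state, without knowing how long it will stay idle. Augustine, Irani and Swamy showed how to compute, in time $O(k^2\log k\log(1/\epsilon))$, a deterministic strategy whose competitive ratio is within $\epsilon$ of the best deterministic ratio for the device. We give a short, self-contained proof in their model, where a transition is charged the cheapest way of making it. One backward recurrence replaces their two exchange arguments. It also removes their inner binary search, so the running time drops to $O(k^2\log(1/\epsilon))$ arithmetic operations. We include a brief proof of the known bound of 4 on the optimal ratio, which implies their bound of $3+2\sqrt2$.

## 1 Introduction

You step away from your laptop, and it has to guess when you will return. Staying awake drains the battery steadily, while going to sleep and waking up again costs a fixed amount of energy. With a single sleep state, this is the ski-rental problem, and the laptop only needs to choose a timeout.

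With several sleep states, it must also choose which ones to visit. Stopping in a light sleep state saves power for a while, but may make the trip to a deep state more expensive. There are exponentially many sequences of states and a continuum of timings for each. The main result of Augustine, Irani and Swamy [1] is that a nearly optimal choice can nevertheless be found efficiently.

We reprove this result by asking, for each state, how much energy a strategy can afford to have spent when it is in that state. The answer is described by one number per state, and each number is determined by those of the deeper states.

## 2 Previous work and new results

With one sleep state, the best deterministic competitive ratio is 2 in the worst case [7]. The same holds for any number of states if the transition costs are additive [6]. For general costs, Augustine, Irani and Swamy give a $(3+2\sqrt2)$-competitive strategy [1, Theorem 1]. Doubling strategies with ratio 4 were given by Bejerano, Cidon and Naor [3] and by Damaschke [4], the latter for a case of the capital investment problem of Azar *et al.* [2]. Lotker, Patt-Shamir and Rawitz [8] observed that these apply to general power-down systems. Meng [9] recently proved that 4 cannot be improved as a bound over all systems.

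A particular system may allow a much smaller ratio. Later work on this subject [5, 8, 9] refers to [1] for the algorithm that finds the best deterministic ratio, and we know of no other proof for general transition costs. The proof in [1, Section 5] tests a candidate ratio $\rho$ in three steps. An exchange argument makes every transition *eager*, meaning that the competitive bound is tight there (their Lemma 4). A second exchange argument splices strategies together to make every transition *early* as well (their Lemma 6). A forward dynamic program then computes the early transition times, using a binary search for each pair of states (their Lemma 5).

In the model of [1], recalled in Section 3, we prove the following.

- A strategy within an additive $\epsilon$ of the best deterministic ratio, together with its exact ratio, can be computed in time $O(k^2\log(1/\epsilon))$ (Theorem 5). None of the three steps above is needed. Our recurrence gives an inequality that every $\rho$-competitive strategy already satisfies, so no strategy is ever modified or put in a normal form.
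- Every system has a 4-competitive strategy (Theorem 2). This result and the doubling idea behind it are due to [3, 4, 8]. We run the doubling backwards from the deepest state, which makes the analysis a one-line induction.
- The same recurrence decides in time $O(mk^2)$ whether there is a $\rho$-competitive strategy with at most $m$ transitions.

From [1] we keep the normalization of costs, the observation in Lemma 1, and the plan of combining bisection on $\rho$ with a dynamic program over states. Our contribution is recurrence (4) and its analysis in Lemmas 3 and 4. No result from the literature is used without proof. The separate problem in [1] where the idle period has a known distribution is not treated here.

## 3 Preliminaries

A *system* has states $s_0,\dots,s_k$ with power consumption rates $\kappa_0>\dots>\kappa_k\ge0$. Moving from $s_i$ to $s_j$ costs $d_{i,j}\ge 0$. The device starts in $s_0$ and must return there when the idle period ends. As in [1], a transition may be routed through other states, so the costs obey the triangle inequality.

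Following [1], we pay for powering up in advance. For $i<j$, replace $d_{i,j}$ by $d_{i,j}+d_{j,0}-d_{i,0}$, and make the return to $s_0$ free. The added terms telescope, so total costs are unchanged. In terms of the new costs, write $D_j=d_{0,j}$ and $D_0=0$. The triangle inequality gives

$$0\le d_{i,j}\le D_j\quad(i<j),\qquad\qquad OPT(t)=\min_i\,(D_i+\kappa_it),\tag{1}$$

where $OPT(t)$ is the optimal offline cost of an idle period of length $t$. We use nothing about the costs beyond (1). The function $OPT$ is continuous, non-decreasing, concave and piecewise linear. It starts at $OPT(0)=0$, and its last and smallest slope is $\kappa_k$. We say that $s_i$ is *optimal at $t$* if it attains the minimum in (1). We do not assume that every state is optimal at some time.

A *strategy* $\mathcal A$ starts in $s_0$ at time 0 and moves through states of increasing index at prescribed non-decreasing times. Let $\mathcal A(t)$ be its cost up to time $t$, including any transitions made at $t$. For $\rho\ge1$, the strategy is *$\rho$-competitive* if $\mathcal A(t)\le\rho\,OPT(t)$ for all $t\ge0$. Its *competitive ratio* is the least such $\rho$, and $\rho^*$ denotes the infimum of this ratio over all strategies. Running times count arithmetic operations and comparisons.

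Given $\rho\ge 1$, put $f(t)=\rho\,OPT(t)$, and call $s_i$ *final* if $\kappa_i\le\rho\kappa_k$. The state $s_k$ is always final. The next lemma corresponds to Lemmas 2 and 3 of [1].

**Lemma 1** *A strategy is $\rho$-competitive if and only if it ends in a final state and satisfies $\mathcal A(t)\le f(t)$ at each of its transition times.*

**Proof:** The first condition is necessary by comparing slopes as $t\to\infty$, and the second by definition. Conversely, suppose both hold. Then $\mathcal A\le f$ at time 0, and both just before and just after each transition, since transition costs are non-negative. Between these times $\mathcal A$ is linear and $f$ is concave, so the inequality persists. In the last state, the slope of $\mathcal A$ is at most $\rho\kappa_k$, the smallest slope of $f$. ∎

## 4 A simple 4-competitive strategy

We first need an upper bound on $\rho^*$ to start the bisection. The idea is to enter a state when the offline cost reaches half of that state's price, coming from the state that is optimal at that moment.

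Let $s_j$ be optimal at some time $b$. Since $OPT(b)\ge D_j$, there is a first time $t_j$ with $OPT(t_j)=D_j/2$. If $j>0$, define the *predecessor* of $s_j$ to be the state $s_i$ of least index that is optimal at $t_j$. Thus

$$D_i+\kappa_it_j=D_j/2.\tag{2}$$

In particular $D_i\le D_j$, so $t_i\le t_j$. We also have $i<j$. Indeed, if $D_j=0$, then $t_j=0$ and $i=0$. Otherwise $D_i<D_j$, and the inequality $D_j+\kappa_jb\le D_i+\kappa_ib$ forces $\kappa_i>\kappa_j$.

Start from $s_k$, which is optimal at all large times, and follow predecessors back to $s_0$. Let $\mathcal A$ enter each state $s_j$ of this chain at time $t_j$. We claim that its total cost on entering $s_j$ is at most $2D_j$. This holds for $s_0$. If it holds for the predecessor $s_i$ of $s_j$, then by (1) and (2) the total cost on entering $s_j$ is at most

$$2D_i+\kappa_it_j+d_{i,j}\;\le\;D_j+D_j.$$

Since $2D_j=4\,OPT(t_j)$, Lemma 1 gives the following.

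**Theorem 2** *Every system satisfying (1) has a 4-competitive strategy.*

## 5 A near-optimal deterministic algorithm

Fix $\rho\ge1$. We show how to decide whether a $\rho$-competitive strategy exists.

While a strategy is in state $s_i$, its cost follows a line $c+\kappa_it$. Call $c$ its *intercept* in $s_i$. The intercept in $s_0$ is 0. If the strategy moves from $s_i$ to $s_j$ at time $t$, then its cost just after the move is

$$c+\kappa_it+d_{i,j}=c'+\kappa_jt,\tag{3}$$

where $c'$ is its intercept in $s_j$.

We give each state a *budget* $B_i$ for its intercept. If $s_i$ is final, set $B_i=\infty$. For the other states, in decreasing order of $i$, set

$$B_i=\max_{j>i}\ \max_{t\ge0}\ \varphi_{i,j}(t),\qquad\text{where}\quad\varphi_{i,j}(t)=\min\{f(t),\,B_j+\kappa_jt\}-\kappa_it-d_{i,j}.\tag{4}$$

The reason for this definition is that, by (3),

$$c\le\varphi_{i,j}(t)\quad\Longleftrightarrow\quad\text{the cost just after the move is at most }f(t),\text{ and }c'\le B_j.\tag{5}$$

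The inner maximum in (4) can be located explicitly. For non-final $s_i$, let $p_i$ maximize the concave function $f(t)-\kappa_it$ over $t\ge0$. Such a point exists because the last slope of this function is negative. Let $L_j$ be the first time $t\ge0$ with $B_j+\kappa_jt\le f(t)$, or $\infty$ if there is none.

**Lemma 3** *For non-final $s_i$ and $j>i$, the function $\varphi_{i,j}$ attains its maximum at $\min\{p_i,L_j\}$.*

**Proof:** Before $L_j$, the function equals $f(t)-\kappa_it-d_{i,j}$, which is non-decreasing up to $p_i$ and non-increasing afterwards. From $L_j$ on, it is at most the decreasing function $B_j-(\kappa_i-\kappa_j)t-d_{i,j}$, with equality at $L_j$. Since $\varphi_{i,j}$ is continuous, the claim follows. ∎

For each non-final $s_i$, let $n(i)$ be an index $j$ attaining the maximum in (4), and let $T_i=\min\{p_i,L_{n(i)}\}$. Then $B_i=\varphi_{i,n(i)}(T_i)$. Define $\mathcal A_\rho$ by the following rule.

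> Start in $s_0$. From a non-final state $s_i$, move to $s_{n(i)}$ at time $T_i$. In a final state, stay.

**Lemma 4** *If some strategy is $\rho$-competitive, then $B_0\ge0$. If $B_0\ge0$, then $\mathcal A_\rho$ is a $\rho$-competitive strategy.*

**Proof:** Take any $\rho$-competitive strategy. We show, going backwards along it, that its intercept in each state is within that state's budget. This is trivial in final states, and the last state is final by Lemma 1. Suppose the strategy moves from a non-final $s_i$ to $s_j$ at time $t$, and $c'\le B_j$. Its cost just after the move is at most $f(t)$, so (5) gives $c\le\varphi_{i,j}(t)\le B_i$. In $s_0$ this reads $0\le B_0$.

Now suppose $B_0\ge0$. We first check that the transition times of $\mathcal A_\rho$ are in order. If $j=n(i)$ and $s_j$ is not final, then

$$B_j=\varphi_{j,n(j)}(T_j)\le f(T_j)-\kappa_jT_j.$$

Hence $T_j\ge L_j\ge T_i$, and $\mathcal A_\rho$ is a strategy.

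Its initial intercept 0 is within budget. Whenever it is in a non-final state $s_i$ with intercept $c\le B_i=\varphi_{i,n(i)}(T_i)$, equivalence (5) shows that its cost just after the next move is at most $f(T_i)$, and that its new intercept is again within budget. Indices increase, so it ends in a final state. By Lemma 1 it is $\rho$-competitive. ∎

For example, classical ski rental has $\kappa_0=1$, $\kappa_1=0$ and $D_1=1$. Here (4) reads $B_0=\max_t(\rho\min\{t,1\}-t-1)=\rho-2$, which recovers the ratio 2.

**Theorem 5** *Given a system with $k+1$ states satisfying (1), and $0<\epsilon\le 1/2$, one can compute a $(\rho^*+\epsilon)$-competitive strategy and its exact competitive ratio in time $O(k^2\log(1/\epsilon))$.*

**Proof:** Compute the at most $k+1$ linear pieces of $OPT$ once, in time $O(k^2)$. To test a value $\rho$, process the non-final states $s_i$ in decreasing order of index:

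1. Scan the pieces of $f$ to find $p_i$ and $f(p_i)$.
2. For each $j>i$, evaluate $\varphi_{i,j}$ at $\min\{p_i,L_j\}$, where the value of $f$ is already known. By Lemma 3, this gives $B_i$, $n(i)$ and $T_i$.
3. Scan the pieces of $f$ to find $L_i$ and $f(L_i)$.

Each step takes time $O(k)$. So by Lemma 4, in time $O(k^2)$ we either obtain a $\rho$-competitive strategy or learn that none exists.

By Theorem 2, the test succeeds at $\rho=4$. Bisect the interval $[1,4]$, keeping a lower endpoint that is at most $\rho^*$ and an upper endpoint at which the test succeeds. After $\lceil\log_2(3/\epsilon)\rceil$ rounds, the strategy $\mathcal A$ found at the upper endpoint is $(\rho^*+\epsilon)$-competitive.

Let $s_\ell$ be its last state. By Lemma 1, its exact ratio is the largest of $1$, $\kappa_\ell/\kappa_k$, and the values $\mathcal A(t)/OPT(t)$ at its transition times, omitting quotients $0/0$. This takes a further $O(k^2)$ operations. ∎

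**A bounded number of transitions.** As in [1], a counter handles the variant that allows at most $m\ge1$ transitions. Let $B_i^r$ be the budget of $s_i$ when $r$ transitions remain. Final states have $B_i^r=\infty$ for all $r$. Other states have $B_i^0=-\infty$, and for $r\ge1$ we define $B_i^r$ by (4) with $B_j^{r-1}$ on the right. The proofs of Lemmas 3 and 4 apply with $r$ decreasing by one at each move. The transition times are in order because $T_i^r\le L_j^{r-1}\le T_j^{r-1}$, and a strategy within budget cannot be in a non-final state when $r=0$. Thus ratio $\rho$ is achievable if and only if $B_0^m\ge0$, which is decided in time $O(mk^2)$.

The best ratio $\rho_m^*$ for this variant has no universal upper bound. For instance, take $m=1$, rates $1,\delta,0$, and costs $d_{0,1}=\delta$ and $d_{0,2}=d_{1,2}=1$. A strategy with finite ratio must jump to $s_2$ at some time $t$. It has then paid $t+1$, while $OPT(t)\le\delta(t+1)$. The fixed search interval used above and in [1] therefore does not suffice here. Trying $\rho=2,4,8,\dots$ before bisecting gives a $(\rho_m^*+\epsilon)$-competitive strategy in time $O(mk^2\log(\rho_m^*/\epsilon))$.
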